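\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}_1}
\newcommand{\PP}{\mathbb{P}_k^d}

\title{Sobolev Embeddings and Approximation Rates for Shallow ReLU$^k$ Neural Networks on Fractal Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mao, Siegel and Xu proved that on a ball in $\R^d$ the $L_2$-Sobolev space of order $(d+2k+1)/2$ embeds into the variation space of shallow ReLU$^k$ networks. We ask whether less smoothness suffices when the function only has to be represented on a compact subset. A line segment already requires the full smoothness. Nevertheless, we construct sets of every dimension below $(d+1)/2$ on which the exponent can be lowered. Conversely, it cannot be lowered on any set of Hausdorff dimension at least $\alpha_*=\max\{\frac{d+1}{2},\frac{2k+1}{4k+1}d\}$, so the threshold is exactly $(d+1)/2$ when $d\le 4k+1$. We also show that for measures of dimension $\alpha\ge\alpha_*$, the approximation rate on the variation space is obtained by replacing $d$ with $\alpha$. For integer $\alpha$ this range is best possible, for all $d\ge2$ and $k\ge1$. For the ReLU, $\alpha_*=\max\{(d+1)/2,\,3d/5\}$.
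\end{abstract}

\section{Introduction}
Let $\Omega$ be the open unit ball in $\R^d$, $d\ge2$, let $k\ge1$ be an integer, and put $\sigma_k(t)=\max(t,0)^k$. We study the shallow networks
\[
\Sigma_n^k:=\Big\{\sum_{i=1}^n a_i\sigma_k(\omega_i\cdot x+b_i):\ a_i,b_i\in\R,\ \omega_i\in\R^d\Big\}
\]
when the target function only has to be matched on a fractal subset of $\Omega$.

Let $P=S^{d-1}\times[-1,1]$, and let $\PP=\{\sigma_k(\omega\cdot x+b):(\omega,b)\in P\}$ be the dictionary of normalized neurons. Its closed symmetric convex hull $B_1(\PP)$ is the unit ball of the variation space. It consists of the functions
\begin{equation}\label{rep}
f(x)=\int_P\sigma_k(\omega\cdot x+b)\,d\nu(\omega,b)
\end{equation}
with $\nu$ of total variation at most one \cite{SX2}. For $E\subset\Omega$, we let $\|f\|_{\K(E)}$ be the least total variation of a measure $\nu$ for which \eqref{rep} holds on $E$.

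Write $H^s=W^s(L_2(\R^d))$. Using the Radon transform, Mao, Siegel and Xu \cite[Theorem 1]{MSX} proved that
\begin{equation}\label{msx}
\|f\|_{\K(\Omega)}\le C\|f\|_{H^{s_*}},\qquad s_*:=\frac{d+2k+1}{2}.
\end{equation}
The same exponent governs approximation. For a measure $\mu$, let
\[
e_n(\mu):=\sup_{f\in B_1(\PP)}\ \inf_{f_n\in\Sigma_n^k}\|f-f_n\|_{L_2(\mu)}.
\]
For Lebesgue measure, $e_n$ has order $n^{-s_*/d}=n^{-\frac12-\frac{2k+1}{2d}}$ up to logarithmic factors \cite{SX1,MSX}.

The embedding has since been sharpened and extended to other Sobolev and Besov spaces \cite{LMX,HT,LW}, and H\"older spaces are treated in \cite{YZ}. These works concern domains or spheres. For data of lower dimension, shallow networks are known to adapt to linear structure \cite{Bach}, and deep networks to the Minkowski dimension \cite{NI}. We are not aware of earlier work on how the exponent in \eqref{msx} depends on the set. For compact $E\subset\Omega$ we therefore define
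\[
s(E):=\inf\{s>d/2:\ \|f\|_{\K(E)}\le C\|f\|_{H^s}\text{ for some $C$ and all $f\in H^s$}\}.
\]
Always $s(E)\le s_*$. \emph{How large can a set with $s(E)<s_*$ be?}

Two observations suggest that its dimension is at most one. First, $s(E)=s_*$ if $E$ contains a segment. Indeed, the $k$-th derivative of \eqref{rep} along a line has bounded variation. So a row of $N$ unit bumps of radius $c/N$ has $\K(E)$-norm at least $cN^{k+1}$, while its $H^s$-norm is at most $CN^{s-(d-1)/2}$. Second, the proof of \eqref{msx} applies the Cauchy--Schwarz inequality to the biases in each direction, and this gains only if typical projections of $E$ onto lines are short. Almost every projection of a set of Hausdorff dimension greater than one has positive length \cite{Mattila}.

The answer is nevertheless quite different. Put
\[
\alpha_*:=\max\Big\{\frac{d+1}{2},\ \frac{2k+1}{4k+1}\,d\Big\}.
\]
Call a probability measure $\mu$ with compact support in $\Omega$ \emph{$\alpha$-dimensional} if $\mu(B(x,r))=r^{\alpha+o(1)}$ as $r\to0$, uniformly for $x$ in its support. The support then has Hausdorff and box dimension $\alpha$.

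\begin{theorem}\label{thm-sharp}
If $E\subset\Omega$ is compact and $\dim_HE\ge\alpha_*$, then $s(E)=s_*$.
\end{theorem}

\begin{theorem}\label{thm-improve}
For every $0<\alpha<(d+1)/2$ there is an $\alpha$-dimensional measure whose support $E$ satisfies $s(E)<s_*$.
\end{theorem}

When $d\le4k+1$ we have $\alpha_*=(d+1)/2$, and the two theorems answer the question completely, including the endpoint. This covers the ReLU in dimensions up to five, and every dimension once $k$ is large enough.

For H\"older spaces the result takes an intrinsic form. Define $h(E)$ in the same way as $s(E)$, using the spaces $C^s(\R^d)$, $s>0$.

\begin{corollary}\label{cor}
If $E$ has Hausdorff and box dimension $\alpha$, then $h(E)\le(\alpha+2k+1)/2$. Equality holds if $\alpha\ge\alpha_*$. The inequality is strict for the sets in Theorem \ref{thm-improve}.
\end{corollary}

Our last result describes when the dimension of the data can replace $d$ in the approximation rate. Here both terms in $\alpha_*$ are needed.

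\begin{theorem}\label{thm-rates}
\emph{(i)} If $\alpha\ge\alpha_*$, then every $\alpha$-dimensional measure satisfies
\begin{equation}\label{rate}
e_n(\mu)=n^{-\frac12-\frac{2k+1}{2\alpha}+o(1)}.
\end{equation}
\emph{(ii)} Suppose that $1\le\alpha<(d+1)/2$, or that $\alpha$ is an integer with $1\le\alpha<\alpha_*$. Then there are an $\alpha$-dimensional measure $\mu$ and $c>0$ such that $e_n(\mu)\ge n^{-\frac12-\frac{2k+1}{2\alpha}+c}$ for infinitely many $n$.
\end{theorem}

No bound on the weights of the approximating networks is assumed. Table \ref{tab} summarizes the results and the cases that we do not settle.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $1\le\alpha<\frac{d+1}2$ & $\frac{d+1}2\le\alpha<\alpha_*$ & $\alpha\ge\alpha_*$\\ \hline
$s(E)=s_*$ whenever $\dim_HE=\alpha$ & false & open & true\\ \hline
\eqref{rate} for all $\alpha$-dimensional $\mu$ & false & false for integer $\alpha$ & true\\ \hline
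\end{tabular}
\caption{The middle range is empty when $d\le4k+1$.}\label{tab}
\end{table}

Both directions depend on exceptional slabs, which contain far more than their share of the set. Neurons attached to such slabs are cheap in the variation norm. Above the threshold they span too small a space to matter. Below $(d+1)/2$ there can be enough of them to invert the Radon transform on $E$ from exceptional directions alone.

Several ingredients come from elsewhere. The number $(d+1)/2$ arises from the smoothing of the Radon transform, as in Falconer's distance theorem \cite{Falconer}. Our count of exceptional slabs is a version of the high-low method \cite{GSW}. The set in Theorem \ref{thm-improve} is modelled on the unbalanced grids of incidence geometry \cite{Elekes,IS}. Grids give discrepancy lower bounds for lines in \cite{CL}, and almost regular sets with many small projections at a given scale are constructed in \cite{OR}. Lemma \ref{lem-unitary} combines the spectra of digit sets \cite{JP} with the idea of the approximate Fourier transform \cite{Cop}. The additional difficulty here is that an embedding requires a stable inversion formula at every scale of one fixed set.

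Section \ref{sec-radon} bounds the widths of the dictionary with respect to a fractal measure. Sections \ref{sec-sharp} and \ref{sec-improve} prove Theorems \ref{thm-sharp} and \ref{thm-improve}. Section \ref{sec-rates} proves Corollary \ref{cor} and Theorem \ref{thm-rates}, and Section \ref{sec-concl} lists open problems.

\section{The Radon Transform of a Fractal Measure}\label{sec-radon}
We use the convention $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$. A dyadic cube $Q$ of level $i$ is half-open with side $2^{-i}$, and $3Q$ is its concentric triple. We identify $\lambda=(\omega,b)\in P$ with the function $\lambda(x)=\omega\cdot x+b$. Constants may depend on all fixed parameters, but never on the scale.

In this section $\mu$ is a probability measure on $\Omega$ such that
\begin{equation}\label{frostman}
\mu(B(x,r))\le Cr^\alpha\qquad\text{for all $x\in\R^d$ and $r>0$}.
\end{equation}
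For $m\ge0$, let $\mathcal T_m$ be the Voronoi partition of $P$ given by a maximal $2^{-m-1}$-separated set. Its cells have diameter at most $2^{-m}$. Let $T_m(\lambda)$ be the cell containing $\lambda$, and put $A=4+3\sqrt d$.

\begin{lemma}\label{lem-slabs}
There are numbers $0\le a_T\le C2^m$, $T\in\mathcal T_m$, such that for all $m,j\ge0$ and $\lambda\in P$,
\[
\sum_{T\in\mathcal T_m}a_T^2\le C2^{(d+1-\alpha)m},\qquad
\mu\{x:|\lambda(x)|\le A2^{-j}\}\le C2^{-j}\sum_{m=0}^ja_{T_m(\lambda)}.
\]
\end{lemma}

\begin{proof}
Choose a Schwartz function $\eta$ on $\R$ with $\hat\eta=1$ on $[-1,1]$ and $\hat\eta=0$ outside $[-2,2]$. Choose a Schwartz function $\chi\ge0$ with $\chi\ge1$ on $[-A,A]$ and $\hat\chi$ supported in $[-1,1]$. Write $\eta_m=2^m\eta(2^m\cdot)$, and similarly $\chi_j$. Put $\phi_0=\eta_0$, $\phi_m=\eta_m-\eta_{m-1}$, and
\[
F_m(\omega,b)=\int\phi_m(\omega\cdot x+b)\,d\mu(x),\qquad
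a_T=\sup_{(\omega,b)\in T}\ \sup_{t\in\R}\frac{|F_m(\omega,b-t)|}{1+2^m|t|}.
\]
Clearly $a_T\le C2^m$. Since $\chi_j=\sum_{m\le j}\chi_j*\phi_m$, the measure of the slab is at most
\[
2^{-j}\int\chi_j(\lambda(x))\,d\mu(x)=2^{-j}\sum_{m\le j}\int\chi_j(t)F_m(\omega,b-t)\,dt\le C2^{-j}\sum_{m\le j}a_{T_m(\lambda)}.
\]

In the remaining estimate we may assume $m\ge1$. Let $G=\sum_{|\beta|\le d}|2^{-m|\beta|}\partial^\beta F_m|^2$, with derivatives taken in $(\omega,b)\in\R^{d+1}$. Let $(\omega_T,b_T)$ be the center of $T$. The Sobolev inequality on balls of radius $2^{-m}$ in $S^{d-1}\times\R$ gives
\[
a_T^2\le C2^{dm}\int_{|\omega-\omega_T|\le2^{1-m}}\int_\R\frac{G(\omega,b)}{(1+2^m|b-b_T|)^2}\,db\,d\omega.
\]
The centers are separated, so $\sum_Ta_T^2\le C2^{dm}\int_{S^{d-1}\times\R}G$. By the Fourier slice theorem, Plancherel's theorem in $b$, and polar coordinates,
\[
\int_{S^{d-1}\times\R}G\le C2^{-(d-1)m}\sum_{|\gamma|\le d}\int_{2^{m-1}\le|\xi|\le2^{m+1}}|\widehat{x^\gamma\mu}(\xi)|^2\,d\xi.
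\]
Take a Schwartz function $\Phi$ on $\R^d$ with $\hat\Phi=1$ on the ball of radius $2$, and put $v=2^{dm}|\Phi(2^m\cdot)|*\mu$. Each integral on the right is at most $C\|v\|_{L_1}\|v\|_{L_\infty}$, which is at most $C2^{(d-\alpha)m}$ by \eqref{frostman}.
\end{proof}

At scale $2^{-J}$, a typical neuron differs from a piecewise polynomial by about $2^{-(k+1/2)J}$ in $L_2(\mu)$. We now obtain nearly this accuracy for every neuron, without a significant increase in dimension.

\begin{proposition}\label{prop}
Let $0<\epsilon<1$, let \eqref{frostman} hold with $\alpha_*-\epsilon/10\le\alpha\le d$, and let $J$ be sufficiently large. Let $Z$ be a union of dyadic cubes of level $J$, let $w>0$, and suppose that
\begin{equation}\label{thick}
\mu(3Q)\ge2^{\alpha(J-i)}w
\end{equation}
for every dyadic cube $Q$ of level $0\le i\le J$ that meets $Z$. Then there is a linear space $V$ with $\dim V\le J^{-5}/w$ such that every element of $\PP$ is within $2^{-(k+1/2-\epsilon)J}$ of $V$ in $L_2(Z,\mu)$.
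\end{proposition}

\begin{proof}
Put $\ell=\lfloor\epsilon J/(50(d+k))\rfloor$. Fix $M$, independent of $J$, with $M\ell\ge(k+1)J$. A smooth dyadic partition of unity on $(0,\infty)$ gives a smooth $\psi$ supported in $[1/2,2]$ such that on $\Omega$
\[
\sigma_k(\lambda(x))=\sum_{j\ge-1}\psi_{j,\lambda}(x),\qquad\psi_{j,\lambda}(x)=2^{-jk}\psi(2^j\lambda(x)).
\]
The terms with $j>2J$ add up to at most $C2^{-(k+1)J}$, since $k\ge1$. On any set where $\lambda$ oscillates by at most $C2^{-j-\ell}$, Taylor's theorem approximates $\psi_{j,\lambda}$ within $C2^{-(k+1)J}$ by a polynomial of degree less than $M$. We take $V$ to be spanned by such polynomials multiplied by the indicators of certain sets, which we now select and count.

For the terms with $j\le J-2\ell$, select the cubes of level $J-\ell$ that meet $Z$. By \eqref{thick} there are at most $C2^{-\alpha\ell}/w$ of them.

Now fix $J-2\ell<j\le2J$, and put $u=j-J$ and $K=2^{(2k+1)u+\epsilon J}$. If $a_{T_m(\lambda)}\le K$ for all $m\le j$, then Lemma \ref{lem-slabs} gives
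\begin{equation}\label{light}
\|\psi_{j,\lambda}\|_{L_2(\mu)}^2\le CJK2^{-(2k+1)j}=CJ2^{-(2k+1-\epsilon)J},
\end{equation}
and we approximate this term by zero. Otherwise, let $m\le j$ be the least index with $a_{T_m(\lambda)}>K$, and call $T=T_m(\lambda)$ \emph{critical}. For each critical $T$, fix one parameter $\lambda'=(\omega',b')$ that gives rise to it. There are at most $C2^{(d+1-\alpha)m}K^{-2}$ critical cells in $\mathcal T_m$. Since $K<C2^m$,
\begin{equation}\label{mlarge}
m\ge(2k+1)u+\epsilon J/2.
\end{equation}
It follows that $m\ge1$, and that $i:=j+\ell-m$ satisfies $1\le i\le J$.

For every $\lambda\in T$, the function $\psi_{j,\lambda}$ vanishes on $\Omega$ outside the slab $\Pi=\{|\lambda'|\le4\cdot2^{-m}\}$. Cut each cube of level $i$ that meets $Z$ into plates, using hyperplanes normal to $\omega'$ at spacing $2^{-j-\ell}=2^{-i-m}$. Select the plates that meet $\Pi$. Every $\lambda\in T$ oscillates by at most $C2^{-j-\ell}$ on each plate. So these plates give the required approximation of $\psi_{j,\lambda}$.

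To count them, let $t=\min(i,m)$. Each cube contributes at most $C2^t$ plates. The triples of the contributing cubes have bounded overlap and lie in $\{|\lambda'|\le A2^{-(t-1)}\}$. By the minimality of $m$ and Lemma \ref{lem-slabs}, this slab has measure at most $CJK2^{-t}$. Hence \eqref{thick} shows that $T$ contributes at most $CJK2^{-\alpha(J-i)}/w$ plates. As $J-i=m-u-\ell$, the critical cells in $\mathcal T_m$ together contribute at most
\begin{equation}\label{count}
CJw^{-1}2^{D+\alpha\ell-\epsilon J},\qquad D:=(d+1-2\alpha)m+(\alpha-2k-1)u.
\end{equation}
By \eqref{mlarge}, $u\le m/(2k+1)$. The quantity $D$ is affine in $u$, and its values at $u=0$ and $u=m/(2k+1)$ are
\[
(d+1-2\alpha)m\qquad\text{and}\qquad\Big(d-\frac{4k+1}{2k+1}\alpha\Big)m.
\]
Both are at most $\epsilon m/5\le2\epsilon J/5$, by the definition of $\alpha_*$. Negative values of $u$ add at most $(4k+2)\ell$. Thus \eqref{count} is at most $CJ2^{-\epsilon J/2}/w$.

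Summing over $j$ and $m$ gives $\dim V\le C(2^{-\alpha\ell}+J^32^{-\epsilon J/2})/w\le J^{-5}/w$. By \eqref{light} and the Taylor bound, the total error is at most $CJ^{3/2}2^{-(k+1/2-\epsilon/2)J}$.
\end{proof}

\section{Sets on Which the Embedding Is Sharp}\label{sec-sharp}
Let $\mathcal Q$ be a family of $N$ dyadic cubes of level $J$ with disjoint triples. Let $\varphi_Q$ be rescaled copies of a fixed smooth bump, equal to one on $\overline Q$ and supported in $2Q$. For all choices of signs,
\begin{equation}\label{bumps}
\Big\|\sum_{Q}\pm\varphi_Q\Big\|_{H^s}\le CN^{1/2}2^{J(s-d/2)},\qquad\Big\|\sum_Q\pm\varphi_Q\Big\|_{C^s}\le C2^{Js}.
\end{equation}
This is clear for integer $s$ and follows in general by interpolation.

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
Fix $0<\epsilon<1$ and put $\alpha=\dim_HE-\epsilon/10$. By Frostman's lemma \cite{Mattila}, $E$ carries a probability measure $\mu$ with $\mu(B(x,r))\le Cr^{\alpha+\epsilon/20}$.

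We first choose a scale at which \eqref{thick} holds. Let $Q_J(x)$ be the cube of level $J$ containing $x$. For $\mu$-almost every $x$, the sequence $2^{\alpha J}\mu(Q_J(x))$ is positive and tends to zero, so it reaches a new minimum infinitely often. By the Borel--Cantelli lemma, for infinitely many $J$ the cubes on which this happens at time $J$ have total measure at least $J^{-2}$.

Discard those of measure less than $2^{-(d+1)J}$, which removes mass $O(2^{-J})$. Sort the rest by the dyadic size of their measure and by their position modulo $3$. This yields a family $\mathcal Q$ of $N$ cubes with disjoint triples and a number $w$ such that
\[
w\le\mu(Q)\le2w\quad(Q\in\mathcal Q),\qquad Nw\ge J^{-4}.
\]
The minimum property gives \eqref{thick} for $Z=\bigcup\mathcal Q$. In particular $w\le2^{-\alpha J}$, so $N\ge J^{-4}2^{\alpha J}$.

Let $V$ be given by Proposition \ref{prop}. Let $\mathcal A:L_2(Z,\mu)\to\R^{\mathcal Q}$ send a function to its $\mu$-averages over the cubes. Then $\|\mathcal A\|\le w^{-1/2}$, and $W=(\mathcal AV)^\perp$ has dimension at least $N/2$. Let $g$ be a standard Gaussian vector in $W$. The variances of its coordinates are at most one and add up to $\dim W$, so $\mathbb E\|g\|_{\ell_1}\ge N/3$.

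Each variable $\langle g,\mathcal A\sigma_k(\lambda)\rangle$ has standard deviation at most $\Delta=w^{-1/2}2^{-(k+1/2-\epsilon)J}$. It is Lipschitz in $\lambda$ with constant $C\|g\|_{\ell_1}$, and $N\le C2^{dJ}$. The Gaussian maximal inequality on a $2^{-(d+k+1)J}$-net of $P$ therefore gives
\[
\mathbb E\sup_{\lambda\in P}|\langle g,\mathcal A\sigma_k(\lambda)\rangle|\le CJ^{1/2}\Delta.
\]
For $f=\sum_Q\pm\varphi_Q$ with the signs of $g$, the representation \eqref{rep} implies
\[
\|g\|_{\ell_1}=\langle g,\mathcal Af\rangle\le\|f\|_{\K(E)}\sup_{\lambda\in P}|\langle g,\mathcal A\sigma_k(\lambda)\rangle|.
\]
Taking expectations, we find a choice of signs for which
\[
\Big\|\sum_Q\pm\varphi_Q\Big\|_{\K(E)}\ge\frac{cN}{J^{1/2}\Delta}\ge cJ^{-5/2}N^{1/2}2^{(k+1/2-\epsilon)J}.
\]
Compare this with \eqref{bumps}, let $J\to\infty$, and then let $\epsilon\to0$. We obtain $s(E)\ge s_*$. Since $N\ge J^{-4}2^{\alpha J}$, we also obtain
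\begin{equation}\label{hlower}
h(E)\ge(\dim_HE+2k+1)/2.
\end{equation}
The inequality $s(E)\le s_*$ follows from \eqref{msx}.
\end{proof}

\section{Sets on Which the Embedding Improves}\label{sec-improve}
We construct $E$ by restricting binary digits. The first $d-1$ coordinates use positions in a set $S$ of density less than $1/2$. Locally, $S$ is nearly periodic and avoids its own translates by half a period. This produces gaps in $S-S$, and hence small projections. The period must tend to infinity to absorb carries, so we let the pattern drift slowly from one period to the next.

Write $\alpha=(d+1)(1-\epsilon)a$ with $0<\epsilon<1$ and $0<a<1/2$. For $\theta=j+v$, with $j\ge0$ an integer and $0\le v<1$, let
\[
F_\theta(t)=(1-v)\sin(\pi t/3^j)+v\sin(\pi t/3^{j+1}).
\]
If $L\ge3^\theta$ is an integer power of $3$, then
\begin{equation}\label{anti}
F_\theta(t+L)=-F_\theta(t),\qquad F_\theta=0\ \text{ on }L\Z.
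\end{equation}
Moreover,
\begin{equation}\label{lip}
|F_\theta'(t)|\le10\cdot3^{-\theta},\qquad|F_\theta(t)-F_{\theta'}(t)|\le2|\theta-\theta'|.
\end{equation}
The distribution of $F_\theta$ over a period is symmetric, has no atoms, and has an interval as its support. So there is a unique $\eta(\theta)>0$ such that $F_\theta>\eta(\theta)$ on a proportion $a$ of a period. The function $\eta$ is continuous and $1$-periodic. Let $\eta_0>0$ be its minimum, and put $c_0=\eta_0/180$.

Let $\theta(i)=\sqrt{\log i}$, and let $I$ be the set of integers $i>d+2$ for which the fractional part of $\sqrt i$ is at least $\epsilon$. Define
\[
S=\{i\in I:F_{\theta(i)}(i)>\eta(\theta(i))\},\qquad S'=\{i\in I:|F_{\theta(i)}(i)|>\eta(\theta(i))\}.
\]
With $C(S)=\{\sum_{i\in S}x_i2^{-i}:x_i\in\{0,1\}\}$, put
\[
E=C(S)^{d-1}\times C(S')\subset B(0,1/4).
\]

On $[r^2,(r+1)^2)$, the function $\theta(i)$ varies by $o(1)$, and the period of $F_{\theta(i)}$ tends to infinity but is $o(r)$. After rescaling, the $F_\theta$ lie in a compact family of nonconstant trigonometric polynomials of degree at most three. Hence $S$ and $S'$ have densities $(1-\epsilon)a$ and $2(1-\epsilon)a$. Choosing the permitted digits independently and uniformly therefore gives an $\alpha$-dimensional measure with support $E$.

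Next we fix notation for the frequency $2^m$, where $m$ is large. Put
\[
r=\lceil\sqrt m\,\rceil,\qquad h=\lfloor\epsilon r/2\rfloor,\qquad L=3^{\lceil\theta(2m)\rceil}.
\]
Then $\log m=o(L)$ and $L=o(h)$. The interval $[r^2,r^2+2\epsilon r]$ misses $I$. Choose a multiple $J$ of $2L$ such that $[J-h,J+h]$ lies in this interval. We have
\begin{equation}\label{scales}
m\le J,\qquad J+h-m\le12h/\epsilon,\qquad3^{\theta(J)}\le L\le9\cdot3^{\theta(J)}.
\end{equation}
Let $X=C(S\cap[1,J])^{d-1}$ and $Y=C(S'\cap[1,J])$. The gap around $J$ gives
\begin{equation}\label{clusters}
X\times Y\subset2^{h-J}\Z^d,\qquad E\subset X\times Y+[0,2^{-J-h}]^d.
\end{equation}
Fix an integer $M>12s_*/\epsilon$. We will use ridge functions in the directions
\begin{equation}\label{directions}
\zeta=(\xi,0)+2^Jl,\qquad l\in\{1,\dots,M\}^d,\qquad
\xi\in\Xi:=\Big\{\sum_{i\in S,\,i\le J}\xi_i2^{i-1}:\ \xi_i\in\{0,1\}^{d-1}\Big\}.
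\end{equation}
Note that $|\Xi|=|X|$ and $|\xi|_\infty\le2^{J-h}$. The first lemma shows that all of these directions are exceptional.

\begin{lemma}\label{lem-proj}
For large $m$ and every $\zeta$ in \eqref{directions}, the set $\{\zeta\cdot p:p\in E\}$ is covered by $2^{(1-c_0/2)J}$ unit intervals.
\end{lemma}

\begin{proof}
Let $\delta=c_0/(4(d+1))$. Let $p'$ and $p''$ consist of the digits of $p$ at positions in $[1,\delta J]$ and $(\delta J,J]$, respectively. Let $\zeta''$ be $\zeta$ with the digits $\xi_i$, $i\le\delta J$, removed. Then
\[
\zeta\cdot p=\zeta\cdot p'+\zeta''\cdot p''+O(2^{\delta J}),
\]
and $p'$ takes at most $2^{d\delta J}$ values. Expanding the middle term gives
\[
2\zeta''\cdot p''=\sum_{|q|\le J}c_q2^q
\]
with integers $0\le c_q\le CJ$. Since $S\subset S'$, we have $c_q=0$ unless $q=i-i'$ with $i,i'\in S\cap(\delta J,J]$, or $q=J-i'$ with $i'\in S'\cap(\delta J,J]$.

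Put $F=F_{\theta(J)}$. On $(\delta J,J]$ we have $\theta(i)=\theta(J)+o(1)$. By \eqref{lip}, in this range $F>\eta_0/2$ on $S$ and $|F|>\eta_0/2$ on $S'$. Also $|F'|\le90/L$. Suppose that $q$ is within $c_0L$ of an odd multiple of $L$. By \eqref{anti}, $q=i-i'$ would give $|F(i)+F(i')|\le\eta_0/2$, and $q=J-i'$ would give $|F(i')|\le\eta_0/2$. Both are impossible, so $c_q=0$.

The terms with $q<0$ add up to $O(J)$. The other nonzero terms lie in $J/(2L)+1$ runs of at most $2(1-c_0)L+1$ consecutive indices. The sum over one run takes at most $CJ2^{2(1-c_0)L}$ values. Since $\log J=o(L)$ and $L=o(J)$, the sum over all runs takes at most $2^{(1-c_0+o(1))J}$ values. Altogether $2^{(1-c_0+(d+1)\delta+o(1))J}$ unit intervals suffice.
\end{proof}

The second lemma shows that there are enough directions for a stable inversion. Write $e(t)=e^{2\pi it}$.

\begin{lemma}\label{lem-unitary}
For large $m$ and $|\rho-1|\le2^{-h}$, the singular values of the matrix
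\[
U_\rho=|X|^{-1/2}\big(e(\rho\,\xi\cdot x)\big)_{x\in X,\ \xi\in\Xi}
\]
lie in $[1/2,2]$.
\end{lemma}

\begin{proof}
For $1\le b\le J/L$, let $x^b$ and $\xi^b$ be the parts of $x$ and $\xi$ with digit index in $((b-1)L,bL]$. Write $x^{<b}$ and $x^{>b}$ for the sums of the earlier and later parts of $x$. Then $\rho\,\xi\cdot x=\Phi+\Psi$, where
\[
\Phi=\sum_b\xi^b\cdot(x^b+\rho x^{<b}),\qquad\Psi=\sum_b\xi^b\cdot\big((\rho-1)x^b+\rho x^{>b}\big).
\]

The square matrix $U=|X|^{-1/2}(e(\Phi))$ is unitary. To see this, take $x\ne\tilde x$ and let $b$ be the first block in which they differ. In the inner product of the two rows, $\xi^b$ occurs only in the factor $e(\xi^b\cdot(x^b-\tilde x^b))$. Choose a coordinate in which $x^b$ and $\tilde x^b$ differ, and let $i$ be the last position where they do. That coordinate of $2^{i-1}(x^b-\tilde x^b)$ lies in $\frac12+\Z$. Summing over the corresponding digit of $\xi$ gives zero.

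To bound $\Psi$, let $t=bL$ and let $i\in S$ with $i\le t$. If $i\ge t/2$, then \eqref{anti} and \eqref{lip} give $t-i\ge\eta_03^{\theta(t/2)}/10$. Otherwise $t-i>t/2$. As $t\ge L$ is large, in both cases $t-i\ge2\log_2t$. Therefore
\[
|\xi^b|_\infty\le(bL)^{-2}2^{bL},\qquad|x^b|_\infty\le2^{L-bL},\qquad|x^{>b}|_\infty\le2^{-bL}.
\]
So $\Psi$ is a sum of products $u(x)v(\xi)$ with
\[
\kappa:=\sum\|u\|_\infty\|v\|_\infty\le C\sum_b(bL)^{-2}(2^{L-h}+1)=o(1).
\]
Multiplying a matrix entrywise by $u(x)v(\xi)$ multiplies its operator norm by at most $\|u\|_\infty\|v\|_\infty$. Expanding $e(\Psi)$ in a power series gives $\|U_\rho-U\|\le e^{2\pi\kappa}-1=o(1)$.
\end{proof}

Put $s=s_*-c_0/8$. Let $f=\sum_{m\ge0}f_m$ be the decomposition obtained by restricting $\hat f$ to the unit ball and to the dyadic annuli of outer radius $2^m$. We use the Besov norm $\|f\|_B=\sum_m2^{ms}\|f_m\|_{L_2}$, which dominates the uniform norm because $s>d/2$.

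\begin{lemma}\label{lem-step}
Let $m$ be large, and let $f\in L_2(\R^d)$ have Fourier transform supported in the ball of radius $2^m$. Then $f=g+R$ on $E$, where
\[
\|g\|_{\K(E)}\le C2^{ms}\|f\|_{L_2},\qquad\|R\|_B\le\tfrac12\,2^{ms}\|f\|_{L_2}.
\]
\end{lemma}

\begin{proof}
Assume $\|f\|_{L_2}=1$. We allow complex values and take real parts at the end. We will interpolate $f$ and its derivatives on $\Gamma=X\times2^{h-J}\Z$, which contains $X\times Y$.

Fix $l=(l',l_d)$ as in \eqref{directions}, and put $\rho=\rho(\tau)=1+2^{-h}\tau/l_d$. For $c\in L_2([0,1];\ell_2(\Xi))$, define the sum of ridge functions
\[
G_lc(p)=|\Xi|^{-1/2}\sum_{\xi\in\Xi}\int_0^1c_\xi(\tau)\,e(\rho\,\zeta\cdot p)\,d\tau.
\]
For $p=(x,y)\in\Gamma$, the number $2^Jl\cdot p$ is an integer. Hence
\[
G_lc(x,y)=\int_0^1e(\tau2^{J-h}y)\;e\big((\rho-1)2^Jl'\cdot x\big)\;(U_\rho c(\tau))(x)\,d\tau.
\]
Here $2^{J-h}y$ runs over $\Z$. By Parseval's identity and Lemma \ref{lem-unitary}, the map $c\mapsto G_lc|_\Gamma$ is an isomorphism onto $\ell_2(\Gamma)$. Both it and its inverse have norm at most $2$.

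Let $D^\beta=(2\pi i2^J)^{-|\beta|}\partial^\beta$. Applying $D^\beta$ to $G_lc$ multiplies $c_\xi(\tau)$ by $(2^{-J}\rho\zeta)^\beta=l^\beta+O(2^{-h})$. The matrix $(l^\beta)$, with $l\in\{1,\dots,M\}^d$ and $\beta\in\{0,\dots,M-1\}^d$, is a tensor power of an invertible Vandermonde matrix. So for large $m$ the map
\[
(c^l)_l\longmapsto\Big(D^\beta\sum_lG_lc^l\Big|_\Gamma\Big)_\beta
\]
is invertible, and its inverse is bounded independently of $m$.

The sampling theorem on $2^{-J}\Z^d$ gives $\|D^\beta f(\cdot+z)\|_{\ell_2(\Gamma)}\le C2^{Jd/2}$ for every $z\in\R^d$. We thus obtain $g=\sum_lG_lc^l$ with
\begin{equation}\label{hermite}
\partial^\beta g=\partial^\beta f\ \text{ on }\Gamma\quad(|\beta|<M),\qquad\sum_l\|c^l\|\le C2^{Jd/2}.
\end{equation}

We first estimate $g$. It equals $|\Xi|^{-1/2}\sum_{l,\xi}g_\zeta(\zeta\cdot p)$, where $g_\zeta(t)=\int_0^1c^l_\xi(\tau)e(\rho t)\,d\tau$. By Plancherel's theorem, the derivatives of $g_\zeta$ up to order $k+1$ have $L_2(\R)$-norm at most $C2^{h/2}\|c_\xi^l\|$. Let $\chi_\zeta$ be a cutoff with uniformly bounded derivatives, equal to one on $\zeta\cdot E$ and supported within distance one of this set. For $p\in E$, the Peano kernel formula gives
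\[
g_\zeta(\zeta\cdot p)=\frac{|\zeta|^k}{k!}\int(\chi_\zeta g_\zeta)^{(k+1)}(t)\,\sigma_k\Big(\frac{\zeta\cdot p-t}{|\zeta|}\Big)dt,
\]
and $|t|\le|\zeta|$ on the support of the integrand. Apply Lemma \ref{lem-proj} and the Cauchy--Schwarz inequality, first in $t$ and then in $\xi$. Since $J=m+o(m)$ and $h=o(m)$, we get
\[
\|g\|_{\K(E)}\le C2^{Jk}\,2^{(1-c_0/2)J/2}\,2^{h/2}\,2^{Jd/2}=C2^{J(s_*-c_0/4)+h/2}\le C2^{ms}.
\]

It remains to define $R$. Take a smooth $\chi$ equal to one on $[0,1]^d$ and supported in $[-2,2]^d$, and put
\[
R=(f-g)\sum_{p\in X\times Y}\chi(2^{J+h}(\cdot-p)).
\]
By \eqref{clusters}, the cutoffs have disjoint supports and $R=f-g$ on $E$. Translating $g$ multiplies its coefficients by unimodular factors. Hence $\|D^\beta(f-g)(\cdot+z)\|_{\ell_2(\Gamma)}\le C2^{Jd/2}$ for $|\beta|=M$ and all $z$. Taylor's formula with integral remainder and \eqref{hermite} now give
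\[
\|\partial^\beta(f-g)(\cdot+z)\|_{\ell_2(\Gamma)}\le C2^{(J+h)|\beta|-Mh}\,2^{Jd/2}\qquad(|\beta|\le M,\ |z|_\infty\le2^{1-J-h}).
\]
Integrating the square in $z$ yields $\|R\|_{H^t}\le C2^{(J+h)t-Mh}$ for $t=0$ and $t=M$. By \eqref{scales},
\[
\|R\|_B\le C\|R\|_{L_2}^{1-s/M}\|R\|_{H^M}^{s/M}\le C2^{(12s/\epsilon-M)h}\,2^{ms}.
\]
By the choice of $M$, this is at most $\frac122^{ms}$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-improve}]
Let $\|f\|_B<\infty$. Apply Lemma \ref{lem-step} to each $f_m$ with $m$ large, and \eqref{msx} to the finitely many others. Summing gives $f=g+R$ on $E$, with $\|g\|_{\K(E)}\le C\|f\|_B$ and $\|R\|_B\le\frac12\|f\|_B$. Now repeat the argument with $R$ in place of $f$, and continue. The remainders tend to zero uniformly, and the representing measures are summable in total variation. Thus $\|f\|_{\K(E)}\le2C\|f\|_B$. Since $\|f\|_B\le C\|f\|_{H^t}$ for every $t>s$, we conclude that $s(E)\le s_*-c_0/8$.
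\end{proof}

\section{H\"older Embeddings and Approximation Rates}\label{sec-rates}
\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{msx}, \eqref{hlower} and Theorem \ref{thm-improve}, it suffices to show that
\[
h(E)\le s(E)-(d-\alpha)/2.
\]
Let $t>s(E)$ and $s>t-(d-\alpha)/2$. A function in the unit ball of $C^s$ has a smooth Littlewood--Paley decomposition $f=\sum_{j\ge0}f_j$ with $\|\partial^\beta f_j\|_{L_\infty}\le C_\beta2^{j(|\beta|-s)}$. Let $\chi_j$ be a smooth cutoff at scale $2^{-j}$, equal to one on $E$ and supported within distance $2^{-j}$ of $E$. Its support has volume at most $2^{-j(d-\alpha-o(1))}$. So
\[
\|\chi_jf_j\|_{H^t}\le C2^{j(t-s-(d-\alpha)/2+o(1))}.
\]
The series $\sum_j\chi_jf_j$ therefore has bounded $H^t$-norm, and it agrees with $f$ on $E$.
\end{proof}

The lower bounds in Theorem \ref{thm-rates} use a standard counting argument. It rests on the fact that $\Sigma_n^k$ has VC-dimension at most $Cn\log n$ for $n\ge2$ \cite{BMM}.

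\begin{lemma}\label{lem-vc}
Let $D_1,\dots,D_N$ be disjoint Borel sets with $\mu(D_i)\ge w>0$, and let $\gamma>0$. Suppose that for every $\varepsilon\in\{\pm1\}^N$, some $f_\varepsilon\in B_1(\PP)$ equals $\varepsilon_i\gamma$ on $D_i$ for all $i$. If $N\ge Cn\log n$ and $n\ge2$, then $e_n(\mu)\ge\gamma\sqrt{Nw/8}$.
\end{lemma}

\begin{proof}
Fix points $x_i\in D_i$. By Sauer's lemma, $\Sigma_n^k$ produces at most $e^{N/16}$ sign patterns on them if $C$ is large. By Hoeffding's inequality, with probability at least $1/2$ a uniformly random $\varepsilon$ differs from all of these patterns in at least $N/4$ places. So for any choice of networks $g_\varepsilon\in\Sigma_n^k$,
\[
\mathbb E_\varepsilon\sum_i|f_\varepsilon(x_i)-g_\varepsilon(x_i)|^2\ge\gamma^2N/8.
\]
Averaging each $x_i$ over $D_i$ with respect to $\mu$ gives $\mathbb E_\varepsilon\|f_\varepsilon-g_\varepsilon\|_{L_2(\mu)}^2\ge\gamma^2Nw/8$.
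\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rates}]
Let $\mu$ be $\alpha$-dimensional with support $E$, and let $s>h(E)$. A maximal $4r$-separated subset of $E$ has $r^{-\alpha+o(1)}$ points, and the balls of radius $r$ around them have measure $r^{\alpha+o(1)}$. Signed sums of bumps on these balls have $C^s$-norm at most $Cr^{-s}$. So Lemma \ref{lem-vc} applies to their intersections with $E$, with $\gamma=cr^s$. This gives
\[
e_n(\mu)\ge n^{-h(E)/\alpha-o(1)}.
\]
Together with Corollary \ref{cor}, this proves the lower bound in (i), and it proves (ii) when $\alpha<(d+1)/2$.

For the upper bound in (i), apply Proposition \ref{prop} with $\alpha-\epsilon/10$ in place of $\alpha$. Take $Z$ to be the union of the cubes of level $J$ meeting $E$, and $w=c2^{-(\alpha+\epsilon/10)J}$. Conditions \eqref{frostman} and \eqref{thick} hold because $\mu$ is $\alpha$-dimensional. Since $\epsilon$ is arbitrary, the Kolmogorov $n$-widths of $\PP$ in $L_2(\mu)$ are $O(n^{-\kappa})$ for every $0<\kappa<(2k+1)/(2\alpha)$.

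If a compact subset of a Hilbert space has widths $O(n^{-\kappa})$, then it lies within $O(n^{-\kappa})$ of the span of $n$ of its own elements \cite{BCD}. Let $\Pi$ be the orthogonal projection onto such a span, and let $f\in B_1(\PP)$. Sampling $n$ neurons independently from \eqref{rep}, as in Maurey's argument \cite{Barron}, gives $f_n\in\Sigma_n^k$ with
\[
\|(\mathrm{Id}-\Pi)(f-f_n)\|_{L_2(\mu)}\le Cn^{-1/2-\kappa}.
\]
Since $f_n+\Pi(f-f_n)\in\Sigma_{2n}^k$, part (i) follows.

It remains to prove (ii) for an integer $\alpha$ with $(d+1)/2\le\alpha<\frac{2k+1}{4k+1}d$. Put $q=d-\alpha$, so that $1\le q<\alpha$. We work in $[0,1]^d$ and suppress the fixed dilation that moves this cube into $\Omega$. Order the binary digits of a vector first by position and then by coordinate. Let $m_1=4$ and $m_{j+1}=m_j^2$.

Take $x$ uniformly distributed in $[0,1]^\alpha$, and define $y\in[0,1]^q$ as follows. Its $qm_j$ digits at positions in $(m_j,2m_j]$ are copies of the first $qm_j$ digits of $x$ after position $m_j$. All its other digits are zero. Let $\mu$ be the law of $(x,y)$. Since $q<\alpha$, the digits of $y$ up to any position are determined by those of $x$ up to the same position. Hence $\mu(B(p,r))$ is comparable to $r^\alpha$ for $p$ in the support and $r\le1$.

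Fix a large $m=m_j$, and let $\Lambda(x,y)=(x,2^my)$. If the digits of $x$ vanish up to position $2\sqrt m$, then those of $y$ vanish up to position $m$. On this event, the remaining digits of $\Lambda(x,y)$ up to position $m$ are independent and uniform. So there are $N=2^{dm-o(m)}$ cubes $Q\subset[0,1]^d$ of level $m$, with disjoint triples, such that $\mu(\Lambda^{-1}\overline Q)\ge2^{-dm}$.

By \eqref{msx} and \eqref{bumps}, each sum $\sum_Q\pm\varphi_Q$ has a representation \eqref{rep} of total variation at most $C2^{ms_*}$. Since $1\le|\Lambda\omega|\le2^m$, composing an element of $\PP$ with $\Lambda$ gives an element of $\PP$ times a factor of at most $2^{km}$. Lemma \ref{lem-vc} therefore applies to the sets $\Lambda^{-1}\overline Q$, with $\gamma=c2^{-m(s_*+k)}$ and $n=2^{dm-o(m)}$. For these $n$,
\[
e_n(\mu)\ge n^{-\frac12-\frac{4k+1}{2d}-o(1)}.
\]
Our assumption on $\alpha$ says exactly that $\frac{4k+1}{2d}<\frac{2k+1}{2\alpha}$, which proves (ii).
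\end{proof}

\section{Conclusion}\label{sec-concl}
The smoothness $(d+2k+1)/2$ is needed on a segment and on every compact set of dimension at least $\alpha_*$. It is not needed on certain sets of every dimension below $(d+1)/2$. For $d\le4k+1$ this gives the exact threshold, both for the embedding and for the intrinsic approximation rate \eqref{rate}.

For $d>4k+1$, we have determined the threshold for the rate among integer dimensions, but not the threshold for the embedding. The last example in Section \ref{sec-rates} gains only along a sparse sequence of scales, whereas an improved embedding needs a gain at all of them. It also remains open to treat the Heaviside activation $k=0$, to find the infimum of $s(E)$ over sets of a given dimension, and to decide for which $\alpha$ the set in Theorem \ref{thm-improve} can be taken Ahlfors regular.

\end{document}
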